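# Which Input Geometries are Benign for Compressive Nearest Neighbours? Two-Sided Bounds via Thin Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for the nearest neighbour rule (NN) on randomly projected data require the target dimension $k$ to exceed some complexity of the input domain, such as the squared metric entropy integral of its chords or its doubling dimension. For Gaussian projections we remove such conditions, and bound the worst-case error from above and below on every bounded domain and for every $k$. Both bounds are expressed through one quantity, a *thin covering number*, taken at exponents slightly below and slightly above $k$. We also give two-sided bounds for each individual input distribution: the compressive neighbour lies at roughly the radius $r$ that maximises the number of training points within distance $r$, divided by $r^k$. As consequences, we improve the rate in the bound of Kabán (2015), extend it to perturbed domains, and find the exact exponent of the ambient dimension in the sample complexity for $s$-sparse data, for every $k>s$.

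**Keywords:** Nearest Neighbours, Random projection, Sample Complexity, Covering numbers

## 1. Introduction

Which properties of the data decide whether we can learn from a few random projections of it? For NN, Kabán (2015) gave a sufficient condition. If $k$ is large enough for the projection to preserve all distances in the input domain, then the error exceeds twice the Bayes error by $O(N^{-1/(k+1)})$, where $N$ is the sample size.

Preserving all distances is much more than NN needs. An arbitrarily small perturbation of a line segment can fill a full-dimensional tube, and then the condition allows no substantial compression. A sufficient condition also says nothing about the domains that violate it.

In this paper we drop distance preservation and count how many queries a projection can mislead. This gives an upper bound with no structural assumption on the domain and no lower limit on $k$. A volume argument gives a converse, which holds on every domain rather than on a specially constructed one. Together they show that thin covering numbers play the role for compressive NN that ordinary covering numbers play for dataspace NN.

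## 2. Preliminaries and Tools

We write $B(c,r)$ for a closed Euclidean ball, $a\wedge b=\min\{a,b\}$, $\mathrm E[Z;G]=\mathrm E[Z\mathbf 1_G]$, and $\|Z\|_a=(\mathrm E Z^a)^{1/a}$ for a random variable $Z\ge0$ and $a>0$. Lists of points may contain repetitions, which are counted.

**Definition 1 (Dominant radius)** *Let the points of a list lie at distances $d_1\le\dots\le d_N$ from $x$. For $\beta>0$, set $\tau_\beta(x)=d_J$, where $J$ is the smallest minimiser of $d_j^\beta/j$.*

Let $\nu(x,r)$ count the list points in $B(x,r)$. Then $\tau=\tau_\beta(x)$ satisfies
$$\nu(x,\tau)\ge1,\qquad \tau^\beta\,\nu(x,r)\le r^\beta\,\nu(x,\tau)\quad\text{for all }r\ge0. \tag{1}$$

**Definition 2 (Thin covering number)** *A finite family of balls $B(c_a,t_a)$ with $0\le t_a\le t$ is $(\beta,t,A)$-thin if*
$$\sum_{a:\,c_a\in B(y,r)}t_a^\beta\le A r^\beta\qquad\text{for all }y\in\mathbb R^d,\ r\ge t.$$
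*For $\mathcal X\subset\mathbb R^d$, let $M_\beta(t)$ be the least size of a $(\beta,t,1)$-thin family covering $\mathcal X$, or $\infty$ if there is none.*

The number $M_\beta(t)$ is non-increasing in both $\beta$ and $t$, and is at least the ordinary covering number $M(t)$. For $\beta=k$, thinness says that the balls in any region have no more $k$-dimensional volume than the region itself. Similar non-concentration conditions are used in geometric measure theory (Katz & Tao, 2001). Comparing the mass of a ball with $r^k$ also underlies the dimension profiles of Falconer & Howroyd (1997).

Throughout, $R$ is a $k\times d$ matrix with i.i.d. $\mathcal N(0,1/k)$ entries. The choice of variance does not affect NN. For fixed $v\neq0$, the standard chi-square bounds give
$$\Pr(\|Rv\|\le u\|v\|)\le(\sqrt e\,u)^k\ \ (u\ge0),\qquad \Pr(\|Rv\|>u\|v\|)\le e^{-k(u-1)^2/2}\ \ (u\ge1). \tag{2}$$

The next lemma is a classical form of the cone argument of Stone (1977).

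**Lemma 3** *In a list $z_1,\dots,z_n\in\mathbb R^k$, each $z_j$ is a nearest neighbour of at most $3^k$ entries $z_i\ne z_j$.*

**Proof** Two such entries satisfy $\|z_i-z_{i'}\|\ge\max\{\|z_i-z_j\|,\|z_{i'}-z_j\|\}$, so they subtend an angle of at least $60^\circ$ at $z_j$. Their unit directions are therefore $1$-separated, and comparing volumes gives the bound. ■

We obtain thin families by Vitali's selection procedure.

**Lemma 4** *Fix a list of $n$ points. Take finitely many balls $B(x,\tau)$ with $\tau\le t$, each satisfying (1) for $r\ge\tau$. Then there is a $(\beta,3t,9^\beta)$-thin family of at most $n$ balls, centred at some of the same centres, such that each given ball lies in one of them.*

**Proof** Go through the balls by decreasing radius, keeping each one that is disjoint from those already kept. Each kept ball $B(c_a,s_a)$ contains a list point, so there are at most $n$ of them. Every given ball lies in some $B(c_a,3s_a)$.

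If $r\ge3t$ and $c_a\in B(y,r)$, then $B(c_a,s_a)\subset B(y,2r)\subset B(c_a,3r)$. By (1),
$$s_a^\beta\le(3r)^\beta\,\nu(c_a,s_a)/\nu(y,2r).$$
Summing over these disjoint balls gives $\sum_a(3s_a)^\beta\le(9r)^\beta$. ■

## 3. Generalisation and sample complexity on arbitrary input domains

The training set $S$ consists of $N$ independent draws from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, and $x$ is an independent query input. The posterior $\eta(x)=\Pr(Y=1\mid X=x)$ is assumed $L$-Lipschitz. We write $err$ for the misclassification probability and $h^*$ for the Bayes classifier. Ties are broken without looking at labels.

### 3.1. Nearest Neighbour

We use two facts from the usual analysis (Shalev-Shwartz & Ben-David, 2014, Chapter 19). First, copying the label of a training input $x'$ errs at $x$ with probability
$$\eta(x)+\eta(x')-2\eta(x)\eta(x')\le2\min\{\eta(x),1-\eta(x)\}+|\eta(x)-\eta(x')|. \tag{3}$$
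Second, since $a(1-a)^N\le1/(eN)$ on $[0,1]$, any cover of $\mathcal X$ by $M$ balls satisfies
$$\Pr(\text{no ball contains both $x$ and a training input})\le M/(eN). \tag{4}$$
Hence dataspace NN has expected error at most $2err(h^*)+2Lt+M(t)/(eN)$.

### 3.2. Compressive Nearest Neighbour

The compressive rule $h^R_{S_R}$ copies the label of $N_R(x)$, the training input whose projection is closest to $Rx$. Put
$$\Delta=\|x-N_R(x)\|,\qquad \mathcal E(R)=\mathrm E_S[err(h^R_{S_R})]-2err(h^*).$$
By (3),
$$\mathcal E(R)\le\mathrm E_{S,x}[1\wedge L\Delta]. \tag{5}$$

Let $T$ be the set of normalised chords of $\mathcal X$. Let $\gamma(T)=\int_0^1\sqrt{H(\alpha,T)}\,d\alpha$, where $H$ is the logarithm of the packing number. By Klartag & Mendelson (2005), there is an absolute constant $c_0$ such that, if
$$k\ge c_0\zeta^{-2}(\gamma^2(T)+\log(2/\delta)), \tag{6}$$
then with probability $1-\delta$ all squared distances in $\mathcal X$ are preserved within factors $1\pm\zeta$. This leads to the result that we improve.

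**Theorem 5 (Kabán, 2015, Theorem 6 and Corollary 7)** *If $\mathcal X\subset B(0,\rho)$ and (6) holds, then with probability at least $1-\delta$,*
$$\mathcal E(R)\le2\sqrt{2k}\left(L\rho\sqrt{\tfrac{1+\zeta}{1-\zeta}}\right)^{\frac k{k+1}}(eN)^{-\frac1{k+1}}.$$

Indyk & Naor (2007) showed that a multiple of the doubling dimension suffices to approximately preserve the nearest neighbour of a fixed query. Reeve & Brown (2017) obtained minimax rates for compressive $K$-NN on manifolds, using a uniform embedding. Zhang & Li (2023) gave further upper bounds for compressed $K$-NN.

Two other works are close in spirit. Barański et al. (2023) showed that, once $k$ exceeds the box dimension of the support, a typical projection has a pointwise Hölder inverse on a set of full measure. Jalal et al. (2021) bounded the number of noisy measurements needed to recover a signal from an arbitrary known prior. Their upper and lower bounds use ordinary covering numbers, and differ by a factor logarithmic in the signal-to-noise ratio. Neither work concerns the number of training points needed at a given $k$. To our knowledge, no earlier result gives a converse for compressive NN on every domain or for every input distribution.

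### 3.3. Main Results

Fix any $k\ge1$ and a slack parameter $0<p<k/2$. For a sufficiently large absolute constant $C$, put
$$\kappa=\big(C^k(1+1/p)^4\big)^{1/p},\qquad\kappa_\delta=\kappa\,\delta^{-1/p},\qquad\text{and, if }p\ge2,\quad q=\frac{p+1}{p-1}\le3.$$
If $p$ is a fixed fraction of $k$ and $k\ge\log(1/\delta)$, then $\kappa_\delta$ is bounded by a constant and $q=1+O(1/k)$. None of these quantities depends on $d$, $N$ or $\mathcal X$.

**Theorem 6 (Every domain)** *Let $\mathcal X\subset\mathbb R^d$ be bounded, $t>0$ and $\delta\in(0,1)$.*

*(i) For every $\mathcal D$ with $L$-Lipschitz posterior, with probability at least $1-\delta$ over $R$,*
$$\mathcal E(R)\le(\kappa_\delta Lt)^{p\wedge1}+\frac{M_{k-2p}(t)}{eN}. \tag{7}$$
*The same bound holds for $\mathrm E_R\mathcal E(R)$ with $\kappa$ in place of $\kappa_\delta$. If $p\ge2$, then with probability at least $1-\delta$,*
$$\mathcal E(R)\le\kappa_\delta\left(\int_0^1\Big(1\wedge\frac{M_{k-2p}(s/L)}N\Big)\,qs^{q-1}ds\right)^{1/q}. \tag{8}$$

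*(ii) If $N\ge40$ and $N\log N<M_{k+5p}(t)$, then some $\mathcal D$ on $\mathcal X\times\{0,1\}$ with $L$-Lipschitz posterior has*
$$\mathrm E_R\mathcal E(R)\ge c\left(1\wedge\frac{Lt}{\kappa\sqrt{\log N}}\right), \tag{9}$$
*where $c>0$ is an absolute constant.*

For example, suppose that $M_\beta(t)\asymp t^{-m(\beta)}$ as $t\to0$, with $p\ge2$ and $m(k-2p)>q$. Then the worst-case excess error is $O(N^{-1/m(k-2p)})$, and is at least $N^{-1/m(k+5p)}$ up to logarithms.

Let $N^*$ be the least $N_0\ge40$ such that $\mathrm E_R\mathcal E(R)\le\epsilon$ for all $N\ge N_0$ and all such $\mathcal D$. Substituting in (7) and (9) gives the following.

**Corollary 7 (Sample complexity)** *For $0<\epsilon<c$,*
$$N^*\le40+\frac1\epsilon M_{k-2p}\Big(\frac{(\epsilon/2)^{1/(p\wedge1)}}{\kappa L}\Big),$$
*and, if $N^*$ is finite,*
$$N^*\log N^*\ge M_{k+5p}\Big(\frac{2\kappa\epsilon\sqrt{\log N^*}}{cL}\Big).$$

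The second theorem concerns a single distribution. In it, $\tau_\beta$ is the dominant radius of the query relative to the training inputs. It can be computed without drawing $R$.

**Theorem 8 (Every distribution)** *For every input distribution on $\mathbb R^d$, every $N$ and every $t>0$,*
$$\mathrm E\big[(\Delta/t)^p;\ \tau_{k-2p}\le t\big]\le\kappa^p,\qquad\mathrm E\big[(t/\Delta)^p;\ \tau_{k+4p}\ge t\big]\le\kappa^p, \tag{10}$$
*with expectations over $R,S,x$. If $p\ge2$, then with probability at least $1-\delta$ over $R$,*
$$\kappa_\delta^{-1}\,\|1\wedge L\tau_{k+4p}\|_{1/q}\ \le\ \mathrm E_{S,x}[1\wedge L\Delta]\ \le\ \kappa_\delta\,\|1\wedge L\tau_{k-2p}\|_q. \tag{11}$$
*In particular, the right-hand side bounds $\mathcal E(R)$.*

In the proofs, $K=C_0^k(1+1/p)^2$ for a large absolute constant $C_0$, and $C$ is chosen after $C_0$. We use $1/(1-2^{-p/2})\le1+3/p$, and absorb absolute constants raised to powers $O(k)$ into $C_0^k$ or $C^k$.

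#### 3.3.1. Two estimates for a fixed list

Fix $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2$, and let $z_i=Rx_i$. Call $j\neq i$ a *compressive neighbour* of $i$ if it minimises $\|z_i-z_j\|$.

Unless $v'=\pm v$, the difference $\|Rv\|^2-\|Rv'\|^2$ is a nonzero polynomial in $R$. So almost surely $R$ separates distinct list points, and all compressive neighbours of $i$ lie at $x_i\pm v$ for a single $v$. Write $\Delta_i=\|v\|$. Let $\tau_{\beta,i}$ be the dominant radius of $x_i$ relative to the other entries.

For integers $l\ge0$, put $u_l=1+2\sqrt{(pl\log2)/k}$. By (2) and the inequality $1+2\sqrt z\le2e^{z/2}$,
$$\Pr(\|Rv\|>u_l\|v\|)\le2^{-2pl},\qquad u_l^k\le2^k2^{pl/2}. \tag{12}$$

**Lemma 9** *Take a fixed $(k-2p,t,A)$-thin family, with $A\ge1$. Let $I$ be the set of $i$ such that some ball contains both $x_i$ and another entry. Then*
$$\frac1n\sum_{i\in I}\mathrm E_R(\Delta_i/t)^p\le AK.$$

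**Proof** For each $i\in I$, fix such a ball $B(c_a,t_a)$ and such an entry $x_{i'}$. Let $l\ge1$ and $r=2^lt$. Call $i$ *stretched* if $\|R(x_i-c_a)\|$ or $\|R(x_{i'}-c_a)\|$ exceeds $u_lt_a$. By (12), this has probability at most $2\cdot2^{-2pl}$.

Suppose $i$ is not stretched and $r<\Delta_i\le2r$. A compressive neighbour $j$ of $i$ has $\|z_j-z_i\|\le\|z_{i'}-z_i\|\le2u_lt_a$. Therefore
$$r/2<\|x_j-c_a\|\le3r,\qquad\|R(x_j-c_a)\|\le3u_lt_a. \tag{13}$$
For fixed $j$, (2) and thinness show that (13) holds for some $a$ with probability at most
$$\sum_{a:\,c_a\in B(x_j,3r)}\Big(\frac{10u_lt_a}r\Big)^k\le A(30u_l)^k\Big(\frac tr\Big)^{2p}\le A\,60^k\,2^{-3pl/2}.$$
By Lemma 3, each $j$ accounts for at most $3^k$ indices $i$. Adding the stretched indices, we get
$$\frac1n\sum_{i\in I}\Pr(2^lt<\Delta_i\le2^{l+1}t)\le A\,182^k\,2^{-3pl/2}.$$
The required average is thus at most $2^p+A\,182^k\,2^p\sum_{l\ge1}2^{-pl/2}\le AK$. ■

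For the converse we show that the projected neighbourhood of most points is so crowded that a much closer point is unlikely to be selected. The disjoint-ball count below is a standard device (see Biau & Devroye, 2015).

**Lemma 10** *For $\beta=k+4p$ and every $t>0$,*
$$\frac1n\sum_{i:\,\tau_{\beta,i}\ge t}\mathrm E_R(t/\Delta_i)^p\le K.$$

**Proof** Fix $s>0$ and consider only the indices in $I_s=\{i:s\le\tau_{\beta,i}<2s\}$. Let $J_i=\{j\ne i:\|x_j-x_i\|\le\tau_{\beta,i}\}$ and $m_i=|J_i|\ge1$. By (1), at most $m_i(r/s)^\beta$ other entries lie within distance $r$ of $x_i$. In particular $\Delta_i>0$.

Let $b_i=\min_{j\ne i}\|z_i-z_j\|$. The open balls with centres $z_i$ and radii $b_i/2$ are disjoint.

Fix $l\ge0$ and let $J_i'=\{j\in J_i:\|z_i-z_j\|\le2su_l\}$. We distinguish three cases.

*Case 1: $|J_i'|<m_i/2$.* By (12) and Markov's inequality, this has probability at most $2\cdot2^{-2pl}$.

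*Case 2: $|J_i'|\ge m_i/2$ and $m_ib_i^k>2^{2pl}s^k$.* If $j\in J_i'$, then $b_i\le2su_l$, so the open ball around $z_i$ lies in $B(z_j,3su_l)$. Comparing volumes gives $\sum_{i:\,j\in J_i'}b_i^k\le(6su_l)^k$. Summing over $j$ gives $\sum_i|J_i'|b_i^k\le n(6su_l)^k$. Hence the number of indices in this case is at most
$$2n(6u_l)^k2^{-2pl}\le2n\,12^k\,2^{-3pl/2}.$$

*Case 3: $m_ib_i^k\le2^{2pl}s^k$.* Suppose also that $\Delta_i\in(2^{-l-1}s,2^{-l}s]$. At most $m_i2^{-l\beta}$ entries lie at such a distance from $x_i$, and one of them must project within $s(2^{2pl}/m_i)^{1/k}$ of $z_i$. By (2), this has probability at most
$$m_i2^{-l\beta}\cdot e^{k/2}\,2^{(l+1)k}\,2^{2pl}/m_i=(2\sqrt e)^k2^{-2pl}.$$

Together the three cases give
$$\frac1n\sum_{i\in I_s}\Pr(2^{-l-1}s<\Delta_i\le2^{-l}s)\le30^k2^{-3pl/2}.$$
It follows that $\frac1n\sum_{i\in I_s}\mathrm E_R(s/\Delta_i)^p\le1+2^p30^k(1+3/p)$. Multiply by $(t/s)^p$ and sum over $s=t,2t,4t,\dots$ to finish. ■

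#### 3.3.2. The upper bounds and the distribution-dependent converse

The next lemma combines estimates made at separate scales.

**Lemma 11** *Let $p\ge2$. Let $Z=Z(R,S,x)$ and $Q=Q(S,x)$ take values in $[0,1]$.*

*(a) If $\mathrm E[(Z/t)^p;Q\le t]\le K'$ for all $t>0$, then $\mathrm E_{S,x}Z\le24(2K'/\delta)^{1/p}\|Q\|_q$ with probability at least $1-\delta$.*

*(b) If $\mathrm E[(t/Z)^p;Q\ge t]\le K'$ for all $t>0$, then $\|Q\|_{1/q}\le24(2K'/\delta)^{1/p}\,\mathrm E_{S,x}Z$ with probability at least $1-\delta$.*

**Proof** If $Q=0$ almost surely, then (a) follows by letting $t\to0$, and (b) is trivial. Assume otherwise.

(a) Put $t_0=\|Q\|_q$. Let $\ell\ge0$ be the least integer with $Q\le2^\ell t_0$, and set $W=2^{\ell(1+1/p)}t_0$. Then $\mathrm E(Z/W)^p\le\sum_{l\ge0}2^{-l}K'=2K'$. By Markov's inequality over $R$ and Hölder's inequality over $(S,x)$, with probability at least $1-\delta$,
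$$\mathrm E_{S,x}Z\le(2K'/\delta)^{1/p}\|W\|_{p/(p-1)}.$$
Finally, $\mathrm E(W/t_0)^{p/(p-1)}=\mathrm E\,2^{\ell q}\le1+\mathrm E(2Q/t_0)^q\le9$.

(b) Put $t_0=2^{-q}\|Q\|_{1/q}$, so that $\mathrm E(Q/t_0)^{1/q}=2$. On $\{Q\ge t_0\}$, let $\ell$ be the largest integer with $Q\ge2^\ell t_0$, and set $W=2^{\ell(1-1/p)}t_0$. Elsewhere set $W=0$ and $W/Z=0$. Again $\mathrm E(W/Z)^p\le2K'$, so with probability at least $1-\delta$,
$$\|W\|_{p/(p+1)}\le(2K'/\delta)^{1/p}\,\mathrm E_{S,x}Z.$$
Finally, $\mathrm E(W/t_0)^{p/(p+1)}\ge\frac12\mathrm E[(Q/t_0)^{1/q};Q\ge t_0]\ge\frac12$. Hence $\|W\|_{p/(p+1)}\ge t_0/3\ge\|Q\|_{1/q}/24$. ■

**Proof** [of Theorem 8] The query and the training inputs form an exchangeable list of $n=N+1$ points. It therefore suffices to bound averages over the indices of a fixed list. Lemma 10 gives the second inequality in (10), with constant $K$.

For the first, take $\beta=k-2p$ and the balls $B(x_i,\tau_{\beta,i})$ with $\tau_{\beta,i}\le t$. Each contains $x_i$ and another entry. Counting $x_i$ itself preserves (1) for $r\ge\tau_{\beta,i}$, so Lemma 4 applies. Lemma 9, applied to the resulting family, gives the inequality with constant $3^p9^\beta K\le27^kK$.

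For (11), apply Lemma 11 with confidence parameter $\delta/2$, $Z=1\wedge L\Delta$ and $Q=1\wedge L\tau_\beta$. In (a), use $\beta=k-2p$ and $K'=27^kK$; the hypothesis is trivial for $t\ge1$. In (b), use $\beta=k+4p$ and $K'=K+1$; only $t\le1$ matters, and then $(t/Z)^p\le1+(t/(L\Delta))^p$. The last assertion follows from (5). ■

**Proof** [of Theorem 6(i)] Let $\beta=k-2p$ and fix a cover attaining $M_\beta(t)$. Let $G_t$ be the event that one of its balls contains both $x$ and a training input. If $M_\beta(t)=\infty$, let $G_t$ be empty. By (4), Lemma 9 and exchangeability,
$$\Pr(G_t^c)\le M_\beta(t)/(eN),\qquad\mathrm E[(\Delta/t)^p;G_t]\le K.$$
Moreover,
$$\mathrm E_{S,x}[1\wedge L\Delta;G_t]\le\big(\mathrm E_{S,x}[(L\Delta)^p;G_t]\big)^{1\wedge(1/p)}.$$
This holds pointwise for $p\le1$, and by Jensen's inequality for $p\ge1$. Now (5) and Markov's inequality over $R$ give (7). Averaging over $R$ instead gives the bound in expectation.

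For (8), let $Q$ be the infimum of $1$ and of those $2^{-l}$, $l\ge1$, for which $G_{2^{-l}/L}$ occurs. With $Z=1\wedge L\Delta$ and $t<1$,
$$\mathrm E[(Z/t)^p;Q\le t]\le\sum_{l:\,2^{-l}\le t}(2^{-l}/t)^pK\le2K,$$
and the same bound is trivial for $t\ge1$. Also $\Pr(Q>s)\le1\wedge\big(M_\beta(s/(2L))/N\big)$ for $0<s<1$. So $\mathrm EQ^q$ is at most $2^q$ times the integral in (8), and Lemma 11(a) completes the proof. ■

#### 3.3.3. The lower bound on every domain

We first show that a domain with no small thin cover contains a list with large dominant radii. The argument uses minimax duality, followed by rounding in the spirit of Lin & Vitter (1992).

**Lemma 12** *Let $\beta=k+4p$ and $n\ge2$. Suppose that in every list of $n$ points of $\mathcal X$, at least half the indices have $\tau_{\beta,i}\le t$. Then $M_{\beta+p}(K^{1/p}t)\le4n(\log_2n+2)$.*

**Proof** Put $\Lambda=\lceil\log_2n\rceil$ and $s_l=3t2^{-l}$ for $0\le l\le\Lambda$. Let $V\subset\mathcal X$ be a finite $s_\Lambda$-net. Call a family *admissible* if it is $(\beta,s_0,19^\beta)$-thin and has at most $n$ balls, with centres in $V$ and radii among the $s_l$.

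Let $\mu$ be any distribution on $V$, and draw $n$ independent points from it. By the hypothesis and exchangeability, there is a list of $n-1$ points relative to which $\mu\{x:\tau_\beta(x)\le t\}\ge1/2$. Cover this set using Lemma 4, and round each radius up to the nearest $s_l$. Since $ns_\Lambda^\beta\le s_0^\beta$, the thinness constant becomes at most $18^\beta+1\le19^\beta$.

So for every $\mu$, some admissible family covers half of its mass. By the minimax theorem for finite games, there is a random admissible family that covers each $v\in V$ with probability at least $1/2$.

Define the weights
$$w_l=\tfrac14\Big(\tfrac1{\Lambda+1}+(1-2^{-p})2^{-pl}\Big),\qquad\text{so that }\sum_{l=0}^\Lambda w_l\le\tfrac12.$$
We can assign to each $v\in V$ a level $l$ such that a ball of radius $s_l$ covers $v$ with probability at least $w_l$. Among the points of level $l$, take a maximal subset $V_l$ with pairwise distances greater than $2s_l$. The balls $B(v,3s_l)$, for $v\in V_l$ and $0\le l\le\Lambda$, cover $\mathcal X$.

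A ball of radius $s_l$ contains at most one point of $V_l$. Taking expectations over the random family gives, for all $y$ and $r\ge s_0$,
$$\sum_lw_l|V_l|\le n,\qquad\sum_lw_ls_l^\beta\,|V_l\cap B(y,r)|\le19^\beta(2r)^\beta.$$
By the first inequality, our cover has at most $4n(\Lambda+1)$ balls. By the second,
$$\sum_l(3s_l)^{\beta+p}\,|V_l\cap B(y,r)|\le\frac{4\cdot9^p\,114^\beta}{1-2^{-p}}\,t^pr^\beta\le Kt^pr^\beta.$$
This is at most $r^{\beta+p}$ for $r\ge K^{1/p}t$. All the radii are at most $9t\le K^{1/p}t$, so the cover is thin as required. ■

**Proof** [of Theorem 6(ii)] We choose in turn a list, a posterior and an input distribution.

*The list.* Let $n=\lfloor N/20\rfloor$, so that $n\ge2$, $n\ge N/40$ and $4n(\log_2n+2)\le N\log N$. By Lemma 12, some list $x_1,\dots,x_n\in\mathcal X$ has $\tau_{k+4p,i}>tK^{-1/p}$ for at least half of its indices. Put $r=t(4K^2)^{-1/p}\ge t/\kappa$. Lemma 10 and Markov's inequality give
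$$\frac1n\sum_i\Pr(\Delta_i>r)\ge\frac12-\frac14=\frac14. \tag{14}$$

*The posterior.* Let $\psi:\mathbb R\to[0,1]$ be $1$-periodic and $4$-Lipschitz, equal to $0$ within $1/8$ of $\mathbb Z$ and to $1$ within $1/8$ of $\mathbb Z+\frac12$. Set $f(x)=\psi(\langle g,x\rangle/r+U)$, where $g\sim\mathcal N(0,I_d)$ and $U\sim\mathrm{Unif}[0,1]$ are independent of each other and of $R$. Call $i$ *misled* if $f(x_i)=0$ and $f=1$ at all its compressive neighbours.

Condition on an $R$ with $\Delta_i>r$. These neighbours lie at $x_i\pm v$, with $\|v\|>r$. The index $i$ is misled if the following two independent events occur.

- The phase $\langle g,x_i\rangle/r+U$ is within $1/16$ of $\mathbb Z$. This has probability $1/8$.
- The increment $\langle g,v\rangle/r$ is within $1/16$ of $\mathbb Z+\frac12$. This has probability at least $1/16$, because a Gaussian of variance at least $1$ has density modulo $1$ at least $1-2\sum_{j\ge1}e^{-2\pi^2j^2}\ge1/2$.

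By (14), the expected fraction of misled indices is at least $2^{-9}$. A union bound shows that $|\langle g,x_i-x_j\rangle|\le5\sqrt{\log n}\,\|x_i-x_j\|$ for all pairs, except with probability at most $n^{-10}\le2^{-10}$. We may therefore fix $(g,U)$ so that $f$ is $(20\sqrt{\log n}/r)$-Lipschitz on the list, and the expected misled fraction over $R$ is at least $2^{-10}$.

On the list, set $\eta=\lambda f$ with $\lambda=10^{-6}\wedge\big(Lr/(20\sqrt{\log n})\big)$. Extend it to $\mathcal X$ by $\eta(x)=1\wedge\min_i\{\eta(x_i)+L\|x-x_i\|\}$, which is $L$-Lipschitz.

*The input distribution.* Give mass $1/N$ to each index with $f(x_i)=0$, and share the remaining mass equally among the other indices. Such indices exist, since misled indices do, and each receives at least $1/n\ge20/N$.

Since $\eta\le\lambda<1/2$ on the support, $err(h^*)=\mathrm E\,\eta(x)$. The left-hand side of (3) then gives
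$$\mathrm E_R\mathcal E(R)\ge\lambda\,\mathrm E[f(N_R(x))-f(x)]-2\lambda^2.$$

A query with $f(x)>0$ contributes $0$ to the last expectation if its index occurs in $S$, and at least $-1$ otherwise. The latter event has probability at most $e^{-20}$.

A query with $f(x)=0$ contributes at least $0$. It contributes $1$ if its index is misled and absent from $S$, while one of its compressive neighbours is present. Given $R$, for a misled index this has probability at least $(1-1/N)^N-e^{-20}\ge1/8$. Hence
$$\mathrm E[f(N_R(x))-f(x)]\ge2^{-13}\,\frac nN-e^{-20}\ge3\cdot10^{-6}.$$
So $\mathrm E_R\mathcal E(R)\ge10^{-6}\lambda$, which gives (9). ■

### 3.4. Comparison with dataspace Nearest Neighbour

Compression costs little when an ordinary cover is already thin. Suppose $\mathcal X$ is covered by $M$ balls of radius $u$, and every ball of radius $r\ge u$ contains at most $A(r/u)^m$ of their centres, where $A\ge1$. Directly from Definition 2,
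$$M_\beta\big(A^{1/(\beta-m)}u\big)\le M\qquad\text{for }\beta>m. \tag{15}$$

**Corollary 13** *Let $\mathcal X_0\subset B(0,\rho)$, $L\rho\ge1$ and $m\ge4$. Suppose that for all $r\ge u>0$, every $u$-separated subset of $\mathcal X_0$ has at most $(8r/u)^m$ points in any ball of radius $r$. Let every point of $\mathcal X$ lie within distance $\sigma\ge0$ of a point of $\mathcal X_0$. If $k\ge\max\{4m,\log(1/\delta)\}$, then with probability at least $1-\delta$,*
$$\mathcal E(R)\le C'L\big(\sigma+\rho N^{-1/m}\big),$$
*with $C'$ absolute. The hypothesis always holds with some $m=O(\gamma^2(T)+1)$, where $T$ is the chord set of $\mathcal X_0$.*

**Proof** Take $p=k/4$, so that $\kappa_\delta$ is bounded and $\beta=k/2\ge2m$. For positive $u\in[\sigma,\rho]$, cover $\mathcal X$ by balls of radius $2u$ around a maximal $u$-separated subset of $\mathcal X_0$. By (15) with $A=16^m$, we get $M_\beta(32u)\le(8\rho/u)^m$.

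Put $s_0=32L\sigma+256L\rho N^{-1/m}$. Then $M_\beta(s/L)/N\le(s_0/s)^m$ for $s_0\le s\le1$. The integral in (8) is therefore at most $s_0^q\,m/(m-q)\le4s_0^q$, which proves the bound.

For the last claim, (6) with $\zeta=\delta=1/2$ embeds $\mathcal X_0$ in dimension $m=O(\gamma^2(T)+1)$ with distortion $\sqrt3$. Comparing volumes there bounds the count by $(1+4\sqrt3\,r/u)^m\le(8r/u)^m$. ■

For $\sigma=0$, under a condition of the same order as (6), this replaces $\sqrt k\,N^{-1/(k+1)}$ in Theorem 5 by $N^{-1/m}$. For $\sigma>0$, both the squared entropy integral and the doubling dimension of $\mathcal X$ can be of order $d$, yet the error bound grows only by $O(L\sigma)$. This answers, for bounded perturbations, the question about departures from benign structure raised in Kabán (2015).

**Discussion** For a particular $\eta$, inequality (5) may be loose. However, the middle term of (11) is the true order of the error for a random noiseless labelling. Following the hashing scheme of Datar et al. (2004), cut space into slabs according to $\lfloor L\langle g,x\rangle+U\rfloor$, and label each slab by an independent fair bit. Two points at distance $r$ disagree with probability $\frac12\mathrm E[1\wedge Lr|g_1|]$, which lies between $\frac14(1\wedge Lr)$ and $\frac12(1\wedge Lr)$. So for every input distribution, (11) bounds the average error on these labellings from both sides. These labellings are Lipschitz only on average, whereas Theorem 6(ii) uses a fixed Lipschitz posterior.

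Theorem 5 also allows Rademacher entries, but Theorem 6(i) is false for them. Take $\mathcal X=\{e_1,\dots,e_d\}$, uniformly weighted, with half of the points in each class. Balls of radius zero give $M_\beta(t)\le d$. For fixed $k$ and large $d$, each of the $2^k$ possible columns of $R$ is shared almost equally by the two classes. The error then stays near $1/2$ for every $N$.

Finally, our high-probability statements concern a fixed $\mathcal D$ and $N$. We do not claim that one draw of $R$ works for all distributions at once, as it does under a uniform embedding.

## 4. Illustration: sparse data

Let $\mathcal X$ be the set of $s$-sparse vectors in the unit ball, and write $b=\binom ds$.

**Proposition 14** *Let $\beta>s$. Then $M_\beta(t)\le(3^sb)^{\beta/(\beta-s)}t^{-s}$ for $t\le1$, and $M_\beta(t)\ge(18^{-s}b)^{\beta/(\beta-s)}$ for $t\le1/(4\sqrt s)$.*

**Proof** Take a maximal $u$-separated subset of the unit ball of each $s$-dimensional coordinate subspace. Their union has at most $b(3r/u)^s$ points in any ball of radius $r\ge u$. The upper bound follows from (15) with $u=t(3^sb)^{-1/(\beta-s)}$.

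For the lower bound, consider the cube $[1/(2\sqrt s),1/\sqrt s]^s$ in each of these subspaces. The $b$ cubes are more than $2t$ apart, so a ball of radius $t_a\le t$ meets at most one. The unit $s$-ball has volume at most $(2\pi e/s)^{s/2}$, so the ball covers a fraction at most $(9t_a)^s$ of that cube. A smallest thin cover has all its centres in $B(0,2)$, and hence $\sum_at_a^\beta\le2^\beta$. By Hölder's inequality,
$$b\le9^s\sum_at_a^s\le18^sM_\beta(t)^{1-s/\beta}.\qquad■$$

Taking $k=4s$ and $p=s$ in Corollary 7 gives, for $\epsilon<c\wedge L$,
$$N^*\le40+\binom ds^2\frac{(C'L/\epsilon)^s}{\epsilon}.$$
Thus the number of projections need not grow with $d$. In contrast, Theorem 5 needs $k$ of order $s\log(d/s)$, and this $k$ also appears as the exponent of $1/\epsilon$ in its sample complexity.

The two sides of Theorem 6 determine the exact exponent of $d$.

**Corollary 15** *Fix integers $k>s\ge1$, and let $L=1$ and $\epsilon=1/\log d$. As $d\to\infty$,*
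$$N^*=d^{\frac{sk}{k-s}+o(1)}.$$

**Proof** Fix $0<p<(k-s)/2$. Corollary 7 and Proposition 14 give $N^*\le d^{s\beta/(\beta-s)+o(1)}$ with $\beta=k-2p$. In particular $\epsilon\sqrt{\log N^*}\to0$. The lower bounds in the same two results therefore give $N^*\ge d^{s\beta/(\beta-s)-o(1)}$ with $\beta=k+5p$. Now let $p\to0$. ■

By Section 3.1, dataspace NN needs only $d^{s+o(1)}$ points in this setting. So for every fixed $k>s$, compression has a polynomial cost in sample size, whose exponent vanishes as $k$ grows.

## 5. Conclusions

We bounded the error of Gaussian compressive NN from both sides, through thin covers for each domain and through dominant radii for each input distribution. Kabán (2015) conjectured that the conditions for learning from few points and for learning from compressed data are closely linked. For NN, our results make this link precise: the first calls for a small cover, and the second for a small cover that is also thin.

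Some gaps remain. Our bounds use exponents on either side of $k$, and $\kappa$ grows as this window narrows. The lower bound on domains also loses logarithmic factors in $N$. Closing these gaps, and extending the analysis to $K$-NN, are left for future work.

## References

K. Barański, Y. Gutman, A. Śpiewak. Regularity of almost-surely injective projections in Euclidean spaces. arXiv:2301.11918, 2023.

G. Biau, L. Devroye. Lectures on the Nearest Neighbor Method. Springer, 2015.

M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. Symposium on Computational Geometry, 2004.

K. Falconer, J. Howroyd. Packing dimensions of projections and dimension profiles. Mathematical Proceedings of the Cambridge Philosophical Society 121, 1997.

P. Indyk, A. Naor. Nearest-neighbor-preserving embeddings. ACM Transactions on Algorithms 3(3), 2007.

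A. Jalal, S. Karmalkar, A. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. ICML 2021.

A. Kabán. A new look at nearest neighbours: Identifying benign input geometries via random projections. ACML 2015, PMLR 45:65–80.

N. Katz, T. Tao. Some connections between Falconer's distance set conjecture and sets of Furstenburg type. New York Journal of Mathematics 7, 2001.

B. Klartag, S. Mendelson. Empirical processes and random projections. Journal of Functional Analysis 225:229–245, 2005.

J.-H. Lin, J. Vitter. ε-approximations with minimum packing constraint violation. STOC 1992.

H. Reeve, G. Brown. Minimax rates for cost-sensitive learning on manifolds with approximate nearest neighbours. ALT 2017. arXiv:1803.00310.

S. Shalev-Shwartz, S. Ben-David. Understanding Machine Learning: From Theory to Algorithms. Cambridge University Press, 2014.

C. Stone. Consistent nonparametric regression. Annals of Statistics 5(4), 1977.

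H. Zhang, P. Li. Improved bound on generalization error of compressed KNN estimator. AISTATS 2023, PMLR 206:7578–7593.
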